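\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}

\begin{document}

\title{\bf Regression of the sample mean of record values when the parent distribution changes after each record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For records of an i.i.d.\ sequence, a linear regression of the sample mean of record values on two outer records characterizes the exponential distribution. We solve this identity, with arbitrary non-negative weights in the mean, in Pfeifer's model, where the parent distribution changes after each record. The parents are only assumed continuous and strictly increasing on a common interval. With $N$ records between the covariates, the conditional distributions satisfying the identity form, locally, an analytic family with $N(N-1)/2$ parameters. For $N=3$ and equal weights they are given by elliptic functions and their degenerations. On a compact interval they correspond one-to-one to the totally positive unitriangular matrices of order $N+1$, up to positive diagonal conjugation. For equal weights, the analogous identity for one broken line, with a corner and no horizontal piece, admits only the conditional distributions of i.i.d.\ exponential records.
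\end{abstract}

\vspace{0.3cm}\noindent {\it MSC Classification:} 62G30; 62E10; 15B48.

\vspace{0.3cm}\noindent {\it Keywords:} characterizations, Pfeifer records, linear regression, total positivity.

\section{Discussion of results}

We begin with the record model of Pfeifer (1982). Let $0<\omega\le\infty$, and let $F_1,F_2,\ldots$ be continuous distribution functions, concentrated and strictly increasing on $[0,\omega)$. Write $\bar F_j=1-F_j$. The first record $R_1$ has distribution $F_1$. Once $R_{j-1}$ has been set, independent observations are drawn from the parent $F_j$, and the first to exceed $R_{j-1}$ is $R_j$. Thus the records form a Markov chain with
\[
P(R_j>y\mid R_{j-1}=x)=\bar F_j(y)/\bar F_j(x),\qquad (x\le y).
\]
Classical records correspond to $F_1=F_2=\ldots=F$.

In the classical model, the identity
\be\label{mean}
E\left[\frac{g(R_2)+\ldots+g(R_n)}{n-1}\,\Big|\,R_1=u,R_{n+1}=v\right]=\frac1{v-u}\int_u^v g(t)\,dt
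\ee
forces $F$ to be exponential, under mild conditions on $F$ and $g$. This is due to Bairamov et al.\ (2005) for $n=2$, to Akhundov and Nevzorov (2007) for $g(x)=x$, and to Yanev (2010) in general. Yanev (2010) also notes that exponential records satisfy
\be\label{meanm}
E\left[\frac{R_2+\ldots+R_n}{n-1}\,\Big|\,R_1=u,R_{n+m}=v\right]=\frac{(n+2m-2)u+nv}{2(n+m-1)},
\ee
and proves the converse for $m=2$ under regularity conditions. Yanev (2012, 2017) treats one record between two non-adjacent covariates, and the latter paper asks about other classes of generalized order statistics. For linear regression of generalized order statistics on one covariate, see Cramer et al.\ (2004).

Each of these results has a single unknown distribution. We ask what (\ref{mean}) and (\ref{meanm}) imply when the successive parents are unrelated and all unknown. Must the records between the covariates still behave like those of an i.i.d.\ exponential sequence? If not, what else can they do?

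Fix $N\ge1$ and weights $p_1,\ldots,p_N\ge0$ with sum one. We study the identity
\be\label{lin}
E\Big[\sum_{j=1}^N p_jR_{j+1}\,\Big|\,R_1=u,R_{N+2}=v\Big]=(1-\theta)u+\theta v,\qquad \theta=\sum_{j=1}^N\frac{jp_j}{N+1}.
\ee
It becomes (\ref{meanm}) when $N=n+m-2$ and $p_1=\ldots=p_{n-1}=1/(n-1)$. Denote, for $0\le i\le N$ and $0\le j\le N+1$,
\[
\kappa_i=\sum_{k>i}p_k-\theta,\qquad
c_j=\sum_{i<j}\kappa_i=\sum_{k=1}^Np_k\left(\min(j,k)-\frac{jk}{N+1}\right).
\]
Then $c_0=c_{N+1}=0$, while $c_j>0$ and $2c_j-c_{j-1}-c_{j+1}=p_j$ for $1\le j\le N$. Equal weights give $c_j=j(N+1-j)/(2N)$.

The parents enter (\ref{lin}) only through the measures
\[
\mu_j(dt)=\frac{dF_{j+1}(t)}{\bar F_{j+2}(t)},\qquad (1\le j\le N).
\]
Let $Z(u,v)$ be the upper unitriangular matrix (upper triangular with unit diagonal), indexed by $0,\ldots,N$, with entries
\[
Z_{ij}(u,v)=\int_{u<t_{i+1}<\ldots<t_j<v}\mu_{i+1}(dt_{i+1})\cdots\mu_j(dt_j),\qquad (i<j).
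\]
By the Markov property, given $R_1=u$ and $R_{N+2}=v$, the vector $(R_2,\ldots,R_{N+1})$ has distribution
\be\label{cond}
\frac{\mu_1(dt_1)\cdots\mu_N(dt_N)}{Z_{0N}(u,v)},\qquad (u<t_1<\ldots<t_N<v).
\ee
We always use this version, which is continuous in $(u,v)$.

Call two models {\it equivalent} if their measures $\mu_j$ agree up to constant factors. Restricting (\ref{cond}) to products of disjoint intervals shows that this happens exactly when their conditional distributions agree. So (\ref{mean}) and (\ref{lin}) can identify a model at best up to equivalence. Call a measure {\it admissible} if it is atomless, finite on compact sets, and positive on intervals. Up to constant factors, any $N$ admissible measures come from a Pfeifer model (see the lemma in Section 2).

We write $w_j$ for the density of $\mu_j$, when it exists, and $\ell_j=w_j'/w_j$. If $F_2,\ldots,F_{N+2}$ are exponential with rates $\lambda_0,\ldots,\lambda_N$, then $\ell_j=\lambda_j-\lambda_{j-1}$. In particular, i.i.d.\ exponential observations have constant $w_j$. Our first result describes all solutions of (\ref{lin}), with no smoothness assumed.

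\vspace{0.4cm}\noindent{\bf Theorem 1}\ {\it Let $I\subset[0,\omega)$ be an interval. Then (\ref{lin}) holds for all $u<v$ in $I$ if and only if the following two conditions hold on $I$.

(i) Each $\mu_j$ has a positive real-analytic density $w_j$.

(ii) There are differentiable functions $y_{ij}$, $0\le i<j\le N$, such that
\be\label{system}
y_{j-1,j}=c_j,\qquad y_{ij}'=(\ell_{i+1}+\ldots+\ell_j)\,y_{ij}+y_{i-1,j}-y_{i,j+1},
\ee
where $y_{-1,j}=y_{i,N+1}=0$.

In this case $w_1^{c_1}\cdots w_N^{c_N}$ is constant on $I$.}

\vspace{0.4cm}
The equations with $j=i+1$ read
\be\label{ell}
c_j\ell_j=y_{j-1,j+1}-y_{j-2,j}.
\ee
After this substitution, the others form an autonomous quadratic system for the $y_{ij}$ with $j-i\ge2$. Conversely, (\ref{system}) determines these functions recursively from the $\ell_j$. Hence the local solutions of (\ref{lin}), up to equivalence, are parametrized by $N(N-1)/2$ arbitrary initial values. In the classical model every $w_j$ is the hazard rate of $F$, and the last assertion of the theorem returns the exponential distribution.

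\vspace{0.4cm}\noindent{\bf Corollary 1}\ {\it Let $\omega=\infty$ and consider (\ref{lin}) for all $0\le u<v$.

(i) Exponential parents $F_2,\ldots,F_{N+2}$ with rates $\lambda_0,\ldots,\lambda_N$ satisfy (\ref{lin}) if and only if $\sum_{i:\lambda_i=\lambda}\kappa_i=0$ for every $\lambda$.

(ii) If $N=1$, or if $N=2$ and $p_1=p_2$, then every solution is equivalent to one with exponential parents.

(iii) In all other cases there is a solution with Pareto parents $\bar F_j(t)=(1+t)^{-\gamma_j}$ that is not equivalent to any model with exponential parents.}

\vspace{0.4cm}
For equal weights, (i) says that the indices sharing a given rate have average $N/2$. The first equal-weight case not settled by (ii) can be integrated explicitly.

\vspace{0.4cm}\noindent{\bf Corollary 2}\ {\it The identity
\be\label{three}
E\left[\frac{R_2+R_3+R_4}{3}\,\Big|\,R_1=u,R_5=v\right]=\frac{u+v}{2},\qquad(0\le u<v<\omega),
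\ee
holds if and only if the $\mu_j$ have densities given, up to constant factors, by
\be\label{wf}
w_1=f^2\exp\Big(2\sigma\int_0^tf\Big),\quad w_2=f^{-3},\quad w_3=f^2\exp\Big(-2\sigma\int_0^tf\Big),
\ee
where $f>0$ satisfies $f''=2\sigma^2f^3-2\rho f^2$ on $[0,\omega)$ for some real constants $\sigma$ and $\rho$.

If $\omega=\infty$, the possible pairs $(f,\sigma)$ are the following, up to the scaling $(kf,\sigma/k)$ with $k>0$.

(a) $f=1$, with any $\sigma$.

(b) $f=1+\varepsilon t$, with $\varepsilon>0$ and $\sigma=0$.

(c) $f=1/[(1+\varepsilon_1t)(1+\varepsilon_2t)]$, with $\varepsilon_1,\varepsilon_2\ge0$ and $\sigma=\varepsilon_1-\varepsilon_2$.

(d) $f=(\sinh z\pm\sqrt2)/(\sinh z\mp2\sqrt2)$, with $\sigma\ne0$ and $z=z_0+\sqrt2\,|\sigma|t$, where $z_0$ makes the numerator and denominator positive at $t=0$.}

\vspace{0.4cm}
Here $f'^2=\sigma^2f^4-\frac43\rho f^3+\mbox{const}$, so for generic constants $f$ is an elliptic function. These generic solutions require a bounded support. As an elementary example, (b) shows that the Pareto parents with $(\gamma_2,\gamma_3,\gamma_4,\gamma_5)=(2,5,3,6)$ satisfy (\ref{three}).

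Solutions of (\ref{system}) may blow up, so Theorem 1 does not say which of them exist on a prescribed interval. Our main result settles this for compact intervals, for all $N$ and all weights. For sets $S,S'\subset\{0,\ldots,N\}$ of equal size, let $A_{S,S'}$ be the minor of a matrix $A$ with rows $S$ and columns $S'$. Write $S\le S'$ if this inequality holds term by term when both sets are listed in increasing order. An upper unitriangular matrix $A$ is {\it totally positive} if $A_{S,S'}>0$ whenever $S\le S'$. In every model, $Z(a,b)$ is totally positive for $a<b$.

\vspace{0.4cm}\noindent{\bf Theorem 2}\ {\it Let $0\le a<b<\omega$, and let $A$ be a totally positive upper unitriangular matrix of order $N+1$. There is exactly one $N$-tuple of admissible measures on $[a,b]$ such that $Z(a,b)=A$ and (\ref{lin}) holds for $a\le u<v\le b$. Its densities are the unique maximizer of
\[
J(w)=\sum_{j=1}^Nc_j\int_a^b\ln w_j(t)\,dt
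\]
among all positive continuous densities on $[a,b]$ with $Z(a,b)=A$.}

\vspace{0.4cm}
Multiplying the $\mu_j$ by constants conjugates $Z(a,b)$ by a positive diagonal matrix. Thus the equivalence classes of solutions on $[a,b]$ correspond to the totally positive matrices up to such conjugation.

The theorem also has a probabilistic reading. Let $u<a<b<v$ and fix the $\mu_j$ outside $[a,b]$. By (\ref{cond}), the joint conditional distribution of the records falling outside $[a,b]$, with their indices, determines and is determined by $Z(a,b)$. Therefore the measures of {\it any} model can be changed inside $[a,b]$ in exactly one way so that (\ref{lin}) holds there and this outside distribution is preserved.

In the classical model, a nonlinear $g$ in (\ref{mean}) leads to the same conclusion as $g(x)=x$. In Pfeifer's model it can be much more restrictive: a single corner removes all the new solutions.

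\vspace{0.4cm}\noindent{\bf Theorem 3}\ {\it Let $n\ge2$ and $N=n-1$. Suppose $g$ is continuous and piecewise linear on $[0,\omega)$, with finitely many pieces, at least one corner, and no horizontal piece. Then (\ref{mean}) holds for all $0\le u<v<\omega$ if and only if each $\mu_j$ is a multiple of Lebesgue measure, that is,
\be\label{equil}
F_j(x)=\int_0^x\bar F_{j+1}(t)\,dt\Big/\int_0^\omega\bar F_{j+1}(t)\,dt,\qquad(2\le j\le n).
\ee
If, in addition, $\omega=\infty$ and two of $F_2,\ldots,F_{n+1}$ coincide, then all of them are the same exponential distribution.}

\vspace{0.4cm}
We do not know which smooth nonlinear functions $g$ share this property.

\section{Proofs}

Let $e_j$ be the matrix with $1$ in position $(j-1,j)$ and zeros elsewhere. Put
\[
K=\mathrm{diag}(\kappa_0,\ldots,\kappa_N),\qquad d\Omega=\sum_je_j\,d\mu_j,\qquad W=\sum_jw_je_j,
\]
the last when the densities exist. Terms with indices out of range are zero. If a set $S$ contains $j-1$ but not $j$, then {\it move} $j$ replaces $j-1$ by $j$. A {\it route} is a finite, possibly empty, sequence of moves. A route from $S$ to $S'$ exists exactly when $S\le S'$.

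\vspace{0.4cm}\noindent{\bf Lemma}\ {\it Let $\mu_1,\ldots,\mu_N$ be admissible measures on $[0,\omega)$ and let $U(t)=Z(0,t)$.

(i) We have $dU=U\,d\Omega$, $Z(u,v)=U(u)^{-1}U(v)$, and
\be\label{minor}
Z_{S,S'}(u,v)=\sum_{(j_1,\ldots,j_r)}\int_{u<s_1<\ldots<s_r<v}\mu_{j_1}(ds_1)\cdots\mu_{j_r}(ds_r),
\ee
where the sum is over the routes from $S$ to $S'$ and the empty route contributes $1$. In particular, $Z(u,v)$ is totally positive for $u<v$.

(ii) As $t$ runs through any interval, the first rows $\alpha(t)$ of $U(t)^{-1}$ span $\mathbb R^{N+1}$, and so do the last columns $\beta(t)$ of $U(t)$.

(iii) For absolutely continuous $g$,
\begin{multline}\label{spacing}
E\Big[\sum_{j=1}^Np_jg(R_{j+1})\,\Big|\,R_1=u,R_{N+2}=v\Big]-(1-\theta)g(u)-\theta g(v)\\
=\frac1{Z_{0N}(u,v)}\int_u^vg'(t)\,[Z(u,t)KZ(t,v)]_{0N}\,dt.
\end{multline}

(iv) Up to constant factors, the $\mu_j$ come from a Pfeifer model.}

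\vspace{0.3cm}\noindent{\bf Proof.}\ (i) The first two formulas follow from the definition of $Z$. Differentiating a minor in $v$, column by column, gives $dZ_{S,S'}=\sum Z_{S,S''}\,d\mu_j$, where the sum is over the pairs $(S'',j)$ such that move $j$ takes $S''$ to $S'$. Iteration gives (\ref{minor}), which is a form of the formula of Karlin and McGregor (1959).

(ii) We have $0<Z_{i-1,N}(s,v)\le\mu_i([s,v])Z_{iN}(s,v)$. So the functions $Z_{iN}(s,\cdot)$ have different orders of magnitude as $v\downarrow s$ and are linearly independent. They are the coordinates of $U(s)^{-1}\beta(v)$. The argument for $\alpha$ is symmetric.

(iii) With $t_0=u$ and $t_{N+1}=v$, summation by parts gives
\be\label{parts}
\sum_{j=1}^Np_jg(t_j)-(1-\theta)g(u)-\theta g(v)=\sum_{i=0}^N\kappa_i\int_{t_i}^{t_{i+1}}g'(t)\,dt.
\ee
Under (\ref{cond}), the event $t_i<t<t_{i+1}$ has probability $Z_{0i}(u,t)Z_{iN}(t,v)/Z_{0N}(u,v)$. Taking expectations proves (\ref{spacing}).

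(iv) Choose $F_{N+2}$ with a tail so light that all the functions $Z_{iN}(0,\cdot)$ are integrable with respect to it. For $1\le j\le N$, let $\bar F_{j+1}(t)$ be proportional to $\int_t^\omega Z_{j-1,N}(t,v)\,dF_{N+2}(v)$. By Fubini's theorem, $dF_{j+1}$ is proportional to $\bar F_{j+2}\,d\mu_j$. The parent $F_1$ is arbitrary.

\subsection{Proof of Theorem 1}

We first put (\ref{system}) in matrix form. For positive differentiable $w_j$, consider the equation
\be\label{lax}
X'=XW-WX+K,\qquad X\ \mbox{strictly lower triangular}.
\ee
Write $x_j=X_{j,j-1}$. Above the diagonal (\ref{lax}) holds trivially, and on the diagonal it says $x_{i+1}w_{i+1}-x_iw_i=\kappa_i$. So (\ref{lax}) is equivalent to
\be\label{entries}
x_jw_j=c_j,\qquad X_{ij}'=X_{i,j-1}w_j-X_{i+1,j}w_{i+1}\quad(i>j).
\ee
The substitution $y_{ij}=X_{ji}w_{i+1}\cdots w_j$ turns (\ref{entries}) into (\ref{system}).

\vspace{0.2cm}\underline{Sufficiency of (\ref{lin})}. Assume (\ref{lin}) on $I$ and let $M(t)=\int_0^tUKU^{-1}ds$. By (\ref{spacing}) with $g(t)=t$,
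\be\label{sep}
\alpha(u)M(v)\beta(v)=\alpha(u)M(u)\beta(v),\qquad(u<v\ \mbox{in}\ I).
\ee
Fix an interior point $s$ of $I$. Choose $u_0,\ldots,u_N<s$ in $I$ such that the $\alpha(u_k)$ form a basis, and define a matrix $C$ by $\alpha(u_k)C=\alpha(u_k)M(u_k)$. Then $M(v)\beta(v)=C\beta(v)$ for $v>s$. Since $\beta$ spans on every interval, $C$ does not depend on $s$. For the same reason, (\ref{sep}) now gives $\alpha(u)(M(u)-C)=0$ on $I$.

Hence the continuous matrix function $X=U^{-1}(M-C)U$ has zero first row on $I$. It satisfies $dX=X\,d\Omega-d\Omega\,X+K\,dt$, that is,
\be\label{meas}
dX_{ij}=X_{i,j-1}\,d\mu_j-X_{i+1,j}\,d\mu_{i+1}+\kappa_i\delta_{ij}\,dt.
\ee
Suppose that for some $i<N$ we have $X_{ij}=0$ for all $j\ge i$. Then $X_{i+1,j}\,d\mu_{i+1}=0$ for $j>i$. Since $X$ is continuous and $\mu_{i+1}$ is positive on intervals, $X_{i+1,j}=0$ for $j\ge i+1$. By induction, $X$ is strictly lower triangular. The diagonal equations in (\ref{meas}) now give
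\[
x_j\,d\mu_j=c_j\,dt,\qquad(1\le j\le N).
\]
Thus $x_j\ge0$, and the zero set of $x_j$ has Lebesgue measure zero.

Let $I_0$ be a component of the non-empty, relatively open subset of $I$ where all $x_j$ are positive. On $I_0$ the measure $\mu_j$ has density $w_j=c_j/x_j$, and (\ref{entries}) holds. Therefore
\[
\Big(\sum_jc_j\ln x_j\Big)'=\sum_jw_jx_j'=\sum_j\left(X_{j,j-2}w_{j-1}w_j-X_{j+1,j-1}w_jw_{j+1}\right)=0.
\]
So $\prod x_j^{c_j}$ is a positive constant on $I_0$. By continuity $I_0$ is also closed in $I$, whence $I_0=I$. With $w_j=c_j/x_j$, the system (\ref{entries}) is autonomous and has a rational right-hand side. Thus $X$ and the $w_j$ are analytic. This proves (i), (ii), and the last assertion.

\vspace{0.2cm}\underline{Necessity of (\ref{lin})}. If (\ref{lax}) holds, then
\be\label{exact}
\frac{d}{dt}\,Z(u,t)X(t)Z(t,v)=Z(u,t)KZ(t,v).
\ee
For $g(t)=t$, the integral in (\ref{spacing}) equals $[Z(u,v)X(v)-X(u)Z(u,v)]_{0N}$. This vanishes, because the last column and the first row of $X$ are zero.

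\subsection{Proofs of Corollaries 1 and 2}

\underline{Corollary 1}. (i) The spacings $\xi_i=R_{i+2}-R_{i+1}$ are independent exponential variables with rates $\lambda_i$, and they are independent of $R_1$. By (\ref{parts}), the identity says that $E[\sum\kappa_i\xi_i\mid\sum\xi_i]=0$. In terms of Laplace transforms, this means $\sum\kappa_i/(\lambda_i+s)=0$ for all $s>0$, which is the stated condition.

(ii) For $N=1$, (\ref{ell}) gives $\ell_1=0$. For $N=2$, the equality $p_1=p_2$ is equivalent to $c_1=c_2$. In that case $\ell_1=-\ell_2=y_{02}/c_1$ and $y_{02}'=0$. In both cases the $\ell_j$ are constant.

(iii) Suppose $c_k\ne c_{k+1}$ for some $1\le k<N$. Then (\ref{system}) is solved by
\[
y_{k-1,k+1}=\frac{c_kc_{k+1}}{(c_k-c_{k+1})(1+t)},
\]
with all other $y_{ij}$, $j-i\ge2$, equal to zero. Otherwise $c_1=\ldots=c_N$ and $N\ge3$, and we take $y_{02}=-y_{13}=c_1/(1+t)$ instead. In both cases (\ref{ell}) gives $w_j=(1+t)^{d_j}$ with the $d_j$ not all zero, so some $\ell_j$ is not constant. Pareto parents with $\gamma_{j+2}=\gamma_{j+1}+d_j+1$ and $\gamma_2$ large have these densities, up to constant factors.

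\vspace{0.2cm}\underline{Corollary 2}. Here $(c_1,c_2,c_3)=(1/2,2/3,1/2)$. Put $y_{02}=2P$, $y_{13}=2Q$, and $y_{03}=2Y$. Then $\ell_1=4P$, $\ell_2=3(Q-P)$, $\ell_3=-4Q$, and (\ref{system}) becomes
\[
P'=P(P+3Q)-Y,\qquad Q'=-Q(3P+Q)+Y,\qquad Y'=(P-Q)Y.
\]
In terms of $S=P+Q$ and $D=P-Q$, this reads
\[
S'=DS,\qquad Y'=DY,\qquad D'+D^2=2S^2-2Y.
\]
Write $D=f'/f$ with $f>0$. The first two equations say that $S=\sigma f$ and $Y=\rho f$ for constants $\sigma$ and $\rho$. The third is then the stated equation for $f$. Integrating $\ell_1=2D+2S$, $\ell_2=-3D$, and $\ell_3=2D-2S$ gives (\ref{wf}).

Now let $\omega=\infty$. A constant $f$ gives (a), so assume that $f$ is not constant. If $\sigma=\rho=0$, we obtain (b). Otherwise $f'^2=\Pi(f)$, where $\Pi(f)=\sigma^2f^4-\frac43\rho f^3+\mbox{const}$ has degree three or four.

At a critical point of $f$, the second derivative is non-zero and has the sign of $\sigma^2f-\rho$. So a local minimum cannot lie below a local maximum, and $f$ has at most one critical point. Also, $f$ cannot tend to infinity, since it would then do so in finite time. Thus $f$ has a limit $f_*\ge0$, and necessarily $\Pi(f_*)=\Pi'(f_*)=0$.

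If $f_*=0$, then $h=1/f$ satisfies $h'^2=\sigma^2-\frac43\rho h$. So $h$ is a polynomial of degree at most two with discriminant $\sigma^2$. It is positive on $[0,\infty)$, which gives (c).

If $f_*>0$, rescale so that $f_*=1$. Then $3f'^2=\sigma^2(f-1)^2(3f^2+2f+1)$ with $\sigma\ne0$, and $f$ never equals $1$. The function $h=1/(f-1)$ satisfies
\[
h'^2=2\sigma^2\left[(h+2/3)^2+1/18\right],
\]
which gives (d). Reversing these calculations shows that all the listed functions are solutions.

\subsection{Proof of Theorem 2}

\underline{Existence}. Let $c=\sum c_j$ and $\Phi(q)=\prod q_j^{c_j/c}$. Consider measurable controls $q(s)$ with values in the simplex $\{q_j\ge0,\ \sum q_j=1\}$, such that the solution of $U'=U\sum q_je_j$ goes from the identity matrix to $A$. All such controls have the same duration $\sum A_{j-1,j}$. We maximize $\int\Phi(q(s))\,ds$ over them. This is a longest-path problem of the kind studied by Lokutsievskiy and Podobryaev (2024).

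Every totally positive unitriangular matrix is a product of matrices $\exp(se_j)$ with $s>0$ (Loewner (1955); see also Berenstein et al.\ (1996)). For small $\varepsilon>0$ this applies to $A\exp(-\varepsilon\sum e_j)$. So $A$ is reached by a piecewise constant control whose last value is the center of the simplex, and the supremum is positive.

The supremum is attained. Indeed, the simplex-valued controls form a weakly compact subset of $L^2$. On this set the entries of the endpoint are weakly continuous, being iterated integrals, and the concave functional $\int\Phi$ is weakly upper semicontinuous. Let $q(s)$ be a maximizer.

We apply the maximum principle for autonomous problems with fixed endpoints and free duration (Pontryagin et al.\ (1962)). It provides a number $\eta\ge0$ and a solution $\psi$ of the adjoint equation, not both zero, such that for almost every $s$ the control $q(s)$ maximizes the Hamiltonian, with maximum value zero. Here $\psi$ is strictly lower triangular and the Hamiltonian is $\eta\Phi(q)+\tr(\psi U\sum q_je_j)$. The adjoint equation says that $\psi$ is the strictly lower triangular part of $-U^{-1}C$, for a constant strictly lower triangular matrix $C$.

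Let $X$ be the strictly lower triangular part of $U^{-1}CU$, and let $x_j=X_{j,j-1}$. Then $X(0)=C$ and
\be\label{adj}
X_{ij}'=X_{i,j-1}q_j-X_{i+1,j}q_{i+1},\qquad(i>j).
\ee
By homogeneity, the maximum condition says that, for almost every $s$,
\be\label{pmp}
\eta\,\Phi(z)\le\sum_jx_j(s)z_j\quad\mbox{for all }z\in[0,\infty)^N,\quad\mbox{with equality at }z=q(s).
\ee

Suppose $\eta=0$. The set $G$ where $\Phi(q(s))>0$ has positive measure, and by (\ref{pmp}) all $x_j$ vanish almost everywhere on $G$. If the entries $X_{ij}$ with $i-j=d$ vanish almost everywhere on $G$, then so do their derivatives. Using (\ref{adj}) successively for $j=0,1,\ldots$, we find that the entries with $i-j=d+1$ vanish there too. Hence $X(s)=0$ for some $s$. As (\ref{adj}) is linear, $C=0$, a contradiction.

We may therefore normalize $\eta=c$. Letting one coordinate of $z$ tend to infinity in (\ref{pmp}) shows that all $x_j(s)>0$. The equality in (\ref{pmp}) then forces all $q_j(s)>0$, and differentiation at $z=q(s)$ gives
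\[
x_jq_j=c_j\Phi(q).
\]
Consequently $\prod(x_j/c_j)^{c_j}=1$ almost everywhere, and by continuity everywhere. So the $x_j$ never vanish, and $\Phi(q)=1/\sum(c_j/x_j)$ may be taken continuous and positive.

Introduce the time $t=a+\lambda^{-1}\int_0^s\Phi(q)$, with $\lambda$ chosen so that it ends at $b$. Then $dU/dt=UW$ with $w_j=\lambda c_j/x_j$, and $X/\lambda$ satisfies (\ref{entries}). These densities have $Z(a,b)=A$, and they satisfy (\ref{lin}) by Theorem 1.

\vspace{0.2cm}\underline{Uniqueness}. By Theorem 1, any solution with $Z(a,b)=A$ has positive continuous densities $w$ and a matrix $X$ satisfying (\ref{lax}). Let $w^*$ be any positive continuous densities on $[a,b]$ with the same matrix $A$. It suffices to show that $J(w^*)\le J(w)$, with equality only if $w^*=w$.

We change variables so that the constraint disappears and $J$ becomes concave. The change is a path transform of the type used by Biane et al.\ (2005). The matrix $L$ below is a version of the twist of Berenstein et al.\ (1996), and the positivity of such changes of reference flag is a theme of Fock and Goncharov (2006).

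\vspace{0.2cm}{\it Step 1: the matrix $L$.} Let $S_j=\{j,\ldots,N\}$, and let $P$ be the permutation matrix that reverses the indices. The leading principal minors of $AP$ are non-zero. Hence $AP=LT$, with $L$ lower unitriangular and $T$ invertible upper triangular. For every set $S$ of size $k$,
\[
L_{S,\{0,\ldots,k-1\}}=A_{S,S_{N+1-k}}\big/A_{\{0,\ldots,k-1\},S_{N+1-k}}>0.
\]
If all minors of a lower triangular matrix that use its first $k$ columns are positive, for every $k$, then all its minors with $\mbox{rows}\ge\mbox{columns}$ are positive (Cryer (1973); see also Pinkus (2010), Chapter 2). In particular,
\be\label{Lpos}
L_{S_j,S}>0\qquad\mbox{whenever }|S|=|S_j|.
\ee

{\it Step 2: the change of variables.} From now on let $U(t)=Z(a,t)$. For $1\le j\le N$, let $D_j(t)$ be the minor of $Z(t,b)$ in the first $j$ rows and the last $j$ columns. It is positive for $t<b$. Put
\[
\tau_j(t)=D_j(a)/D_j(t),\qquad\tau_0=\tau_{N+1}=1.
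\]
We have $L^{-1}U(t)=TPZ(t,b)^{-1}$. By Jacobi's formula for the minors of an inverse, the $(S_j,S_j)$ minor of this matrix is a constant multiple of $D_j(t)$. It equals $1$ at $t=a$, so it is $1/\tau_j(t)$. Thus for $a\le t<b$ there is a unique factorization $L^{-1}U=\hat UB^{-1}$, with $\hat U$ upper unitriangular and $B$ lower triangular. It satisfies
\be\label{gauss}
L\hat U=UB,\qquad B_{ii}=\tau_i/\tau_{i+1},\qquad\hat U(a)=\mbox{identity}.
\ee

Differentiation gives $\hat U^{-1}\hat U'=B^{-1}WB+B^{-1}B'$. The left-hand side is strictly upper triangular, and the right-hand side vanishes above the first superdiagonal. Hence
\be\label{what}
\hat U'=\hat U\sum_j\hat w_je_j,\qquad\hat w_j=w_j\frac{B_{jj}}{B_{j-1,j-1}}=\frac{w_j\tau_j^2}{\tau_{j-1}\tau_{j+1}}.
\ee
Since $2c_j-c_{j-1}-c_{j+1}=p_j$, it follows that
\be\label{lagr}
\sum_jc_j\ln w_j=\sum_jc_j\ln\hat w_j-\sum_jp_j\ln\tau_j.
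\ee
Also, the Cauchy--Binet formula applied to (\ref{gauss}) gives
\be\label{tau}
\tau_j(t)=\sum_SL_{S_j,S}\,\hat U_{S,S_j}(t).
\ee

{\it Step 3: Jensen's inequality.} Apply the same construction, with the same $L$, to $w^*$, and put $\phi_j=\ln(\hat w_j^*/\hat w_j)$. By (\ref{minor}), the ratios $D_j^*/D_j$ are bounded away from zero and infinity. So the $\phi_j$ are bounded and continuous on $[a,b)$.

Expand the minors of $\hat U$ in (\ref{tau}) by (\ref{minor}). In view of (\ref{Lpos}), this represents $\tau_j(t)$ as the total mass of a positive measure on configurations. A configuration consists of a set $S$, a route $(j_1,\ldots,j_r)$ from $S$ to $S_j$, and times $a<s_1<\ldots<s_r<t$. Let $E_{j,t}$ be expectation under the normalized measure, and let
\[
\zeta_\phi=\phi_{j_1}(s_1)+\ldots+\phi_{j_r}(s_r).
\]
Then $\tau_j^*(t)/\tau_j(t)=E_{j,t}\exp\zeta_\phi$. Since $p_j\ge0$, (\ref{lagr}) and Jensen's inequality yield
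\be\label{jensen}
J(w^*)-J(w)\le\sum_jc_j\int_a^b\phi_j\,dt-\sum_jp_j\int_a^bE_{j,t}\,\zeta_\phi\,dt.
\ee

{\it Step 4: the right-hand side of (\ref{jensen}) is zero.} We prove this for all bounded continuous $\phi_j$ on $[a,b)$. Routes have bounded length, so by dominated convergence we may assume that the $\phi_j$ vanish near $b$.

Replace $\hat w_j$ by $\hat w_j\exp(\varepsilon\phi_j)$. Recompute $\hat U$ from its differential equation, and then $U$, $B$, and $\tau_j$ from (\ref{gauss}) and (\ref{tau}). A dot will denote the derivative at $\varepsilon=0$. Then $\dot\tau_j/\tau_j=E_{j,t}\,\zeta_\phi$. For $V=L\hat U=UB$ we have $\dot V=\Theta V$, where
\[
\Theta(t)=\int_a^tV\Psi V^{-1}ds,\qquad\Psi=\sum_j\phi_j\hat w_je_j.
\]
The matrix $U^{-1}\Theta U=U^{-1}\dot U+\dot BB^{-1}$ has diagonal entries $\dot B_{ii}/B_{ii}$. Moreover, $\sum p_j\ln\tau_j=-\sum\kappa_i\ln B_{ii}$, and (\ref{lax}) gives $(UXU^{-1})'=UKU^{-1}$. Therefore
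\begin{align*}
\sum_jp_j\int_a^bE_{j,t}\,\zeta_\phi\,dt&=-\int_a^b\tr\big(\Theta\,(UXU^{-1})'\big)\,dt\\
&=\int_a^b\tr\big(\Psi B^{-1}XB\big)\,dt-\tr\big(A^{-1}\Theta(b)A\,X(b)\big).
\end{align*}
By (\ref{what}) and (\ref{entries}), the last integrand equals $\sum\phi_jw_jx_j=\sum c_j\phi_j$.

For the boundary term, note that $\Theta(b)=LYL^{-1}$ with $Y$ strictly upper triangular. Since $A^{-1}L=PT^{-1}$, the matrix $A^{-1}\Theta(b)A=PT^{-1}YTP$ is strictly lower triangular. So is $X(b)$, and the trace of their product is zero. This proves the claim, and hence $J(w^*)\le J(w)$.

\vspace{0.2cm}{\it Step 5: the case of equality.} Suppose $J(w^*)=J(w)$ and choose $k$ with $p_k>0$. For almost every $t$, the variable $\zeta_\phi$ is almost surely constant under $E_{k,t}$. The empty route has positive mass, so the constant is zero. By (\ref{Lpos}) and continuity, $\zeta_\phi=0$ for every route ending at $S_k$ and all increasing times in $(a,b)$.

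Every move $j$ is the first move of such a route: start from a set of size $|S_k|$ that contains $j-1$ but not $j$. Deleting the first move leaves another such route. Subtracting the two equations gives $\phi_j=0$. Hence $\hat U^*=\hat U$, and (\ref{tau}) and (\ref{what}) give $w^*=w$.

\subsection{Proof of Theorem 3}

Here $p_j=1/N$, $\theta=1/2$, and $c_j=j(N+1-j)/(2N)$.

\vspace{0.2cm}\underline{Sufficiency of (\ref{mean})}. Assume (\ref{mean}). Move the origin to a corner of $g$, and let $s_-\ne s_+$ be the slopes of the two adjacent pieces. Both slopes are non-zero, so on each piece (\ref{mean}) reduces to (\ref{lin}). Theorem 1 provides densities $w_j^\pm$ and matrices $X^\pm$ on these pieces, analytic up to the origin. It is enough to show that $w_j^-$ and $w_j^+$ are equal constants.

For $u<0<v$ in these pieces, let $\alpha(u)$ now be the first row of $Z(u,0)$ and $\beta(v)$ the last column of $Z(0,v)$. They differ from the vectors in the lemma by constant invertible matrices, so they still span. Put
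\[
\Gamma=s_-X^-(0)-s_+X^+(0),\qquad\delta=(s_+-s_-)/2.
\]
The average of $g$ over $[u,v]$, minus $(g(u)+g(v))/2$, equals $\delta uv/(v-u)$. Apply (\ref{spacing}), and then (\ref{exact}) on each side of the origin. This turns (\ref{mean}) into
\be\label{corner}
(v-u)\,\alpha(u)\Gamma\beta(v)=\delta\,uv\,\alpha(u)\beta(v).
\ee

We first show that the densities do not jump. Rescale the $\mu_j$ so that $w_j^+(0)=1$, and put $\Lambda_0=1$ and $\Lambda_i=w_1^-(0)\cdots w_i^-(0)$. Near the origin,
\[
\alpha_i(u)\sim\Lambda_i\frac{|u|^i}{i!},\qquad\beta_i(v)\sim\frac{v^{N-i}}{(N-i)!},
\]
and $\Lambda_j\Gamma_{j,j-1}=c_j(s_-\Lambda_{j-1}-s_+\Lambda_j)$. Comparing the Taylor terms of total degree $N+2$ in (\ref{corner}), we obtain
\[
i(s_-\Lambda_{i-1}-s_+\Lambda_i)+(N-i)(s_-\Lambda_i-s_+\Lambda_{i+1})=N(s_--s_+)\Lambda_i,\qquad(0\le i<N).
\]
Since $s_+\ne0$, induction gives $\Lambda_i=1$ for all $i$. Hence $w_j^-(0)=w_j^+(0)$ and $\Gamma_{j,j-1}=c_j(s_--s_+)\ne0$.

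Let $\mathcal V$ be the span of the functions $\beta_0,\ldots,\beta_N$, and note that $\beta_N=1$. Rewrite (\ref{corner}) as
\[
\alpha(u)\,\frac{\Gamma\beta(v)}{v}=\left(\frac{\alpha(u)\Gamma}{u}-\delta\alpha(u)\right)\beta(v).
\]
As the $\alpha(u)$ span, every coordinate of $\Gamma\beta(v)/v$ belongs to $\mathcal V$. The coordinates of $\Gamma\beta$ have the same span as $\beta_0,\ldots,\beta_{N-1}$, namely the functions in $\mathcal V$ that vanish at the origin. So dividing any such function by $v$ leaves it in $\mathcal V$.

Since $\beta_0$ vanishes to order $N$, the functions $\beta_0/v^k$, $0\le k\le N$, form a basis of $\mathcal V$. Therefore the functions $q_i=v^N\beta_i/\beta_0$ form a basis of the polynomials of degree at most $N$, and $q_i=q_N\beta_i$.

Let $\Delta_k$ be the Wronskian of $q_N,q_{N-1},\ldots,q_{N+1-k}$, with $\Delta_0=1$. Each $\Delta_k$ is a polynomial, and $\Delta_{N+1}$ is constant. Write $w_j$ for $w_j^+$. Repeated use of $\partial_vZ_{ij}=Z_{i,j-1}w_j$ gives
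\[
\Delta_k=q_N^k\,w_N^{k-1}w_{N-1}^{k-2}\cdots w_{N+2-k},\qquad\mbox{so}\qquad w_{N+1-k}=\frac{\Delta_{k-1}\Delta_{k+1}}{\Delta_k^2}.
\]
Because $c_{N+1-k}=c_k$ and $2c_k-c_{k-1}-c_{k+1}=1/N$, we get
\[
w_1^{c_1}\cdots w_N^{c_N}=\mbox{const}\cdot(\Delta_1\cdots\Delta_N)^{-1/N}.
\]
The left-hand side is constant by Theorem 1. Thus every polynomial $\Delta_k$ is constant, and so is every $w_j^+$. The reflection $t\mapsto-t$, $j\mapsto N+1-j$ gives the same conclusion for $w_j^-$. Since every piece of $g$ is adjacent to a corner, (\ref{equil}) follows.

\vspace{0.2cm}\underline{Necessity of (\ref{mean})}. Under (\ref{equil}), formula (\ref{cond}) is the distribution of the order statistics of $N$ independent uniform variables on $(u,v)$. This gives (\ref{mean}).

\vspace{0.2cm}
Finally, let $\omega=\infty$ and suppose $F_i=F_{i+r}$ with $2\le i<i+r\le n+1$. By (\ref{equil}), $-\bar F_j'$ is a positive multiple of $\bar F_{j+1}$ for $2\le j\le n$. Hence $\bar F_i$ is completely monotone and $(-1)^r\bar F_i^{(r)}=\lambda^r\bar F_i$ for some $\lambda>0$. By Bernstein's theorem, $\bar F_i$ is the Laplace transform of a probability measure, and the last equation concentrates this measure at $\lambda$. So $F_i$ is exponential, and by (\ref{equil}) all of $F_2,\ldots,F_{n+1}$ equal $F_i$.

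\end{document}
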